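# Natural Classes That Can Be Taught but, Under Cryptographic Assumptions, Not Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Tomkins [JT92] asked whether any natural concept class can be taught with trusted information although it cannot be learned from membership and equivalence queries. We give three: unions of multilinear quadrics over the rationals, rational solution sets of one sparse multilinear equation, and the input/cost relations of finite automata with costs. Each has a deterministic polynomial-time teacher and learner, unconditionally. None can be even weakly predicted with membership queries, whatever hypotheses are used, under a standard assumption: respectively, the hardness of learning with errors, of learning parity with noise, and of factoring Blum integers. We also define approximate teaching under the uniform distribution. We show that an unbounded teacher can approximately teach all circuits if and only if exponentially hard truth tables can be certified in NP with logarithmic advice.

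## 1 INTRODUCTION

Formal models of teaching, beginning with the teaching dimension of Goldman and Kearns [GK91], rest on the expectation that a helpful teacher accomplishes more than an oracle. Jackson and Tomkins [JT92] made this a computational question. Their teacher sends labeled examples together with logarithmically many *trusted* bits, such as the size of the target. Their learner must recover the target exactly, and no other selection of correctly labeled examples may lead it to a wrong answer. Both run in polynomial time.

They showed how to teach decision lists, finite automata and read-once formulas in this way. All of these can also be learned with Angluin's membership and equivalence queries [Ang87, Ang88]. Their example of a class that is teachable but not learnable was a construction of Blum [Blu90], in which one special instance reveals a cryptographic key. They asked whether a natural class behaves this way, or whether on natural classes a teacher merely saves time. Later work has studied other cooperative models [GM96, ZLHZ11] and the limits of efficient teaching [Ser01], but we know of no answer to this question.

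Some separations would be uninformative. The class of single points is hard to identify only because it lacks the empty hypothesis [Ang88], and a class may be hard to learn only because its concepts are hard to evaluate. We therefore require concepts that can be evaluated in polynomial time, and hardness that holds for every efficiently evaluable form of hypothesis.

Our main example is geometric. A concept is the set of rational points satisfying at least one equation from a list of multilinear polynomial equations. We teach this class in polynomial time, trusting only the dimension, the number of components and the number of monomials. Learning it with queries is hard in two special cases:

- The equations have degree two. Here we assume that learning with errors is hard. Alternatively, it suffices that one-way functions exist and DNF cannot be predicted from random examples.
- There is only one equation. Here we assume that learning parity with noise is hard.

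Degree two is the threshold, since unions of hyperplanes can be identified with queries.

Our second example is a small change to the class that Angluin's algorithm learns. Put an integer cost on each transition of a deterministic finite automaton, and let the concept consist of the pairs (string, total cost). This class remains teachable. Learning it is at least as hard as learning all branching programs with queries, and so is infeasible if factoring Blum integers is.

The teaching algorithms draw on sparse interpolation [BT88] and observation tables [Ang87]. The lower bounds use repeated inputs as in Pitt and Warmuth [PW90], decryption functions as in Kearns and Valiant [KV94] and Klivans and Sherstov [KS09], and signatures as in Angluin and Kharitonov [AK95].

The obstacle to combining these tools is that the method of [AK95] needs concepts that reject every instance failing a list of tests. Classes able to express such lists typically have NP-hard emptiness problems, which is why DNF is not teachable unless $NP\subset P/\mathrm{poly}$ [JT92]. We replace the list by one secret random linear combination of the tests. The teacher knows the coefficients and sees a simple algebraic object, while the learner sees the whole list enforced. Secret linear tests are familiar from fingerprinting and from [CS98].

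Finally, we take up the approximate teaching suggested in [JT92] and ask whether all circuits can be taught. For an unbounded teacher, this turns out to be equivalent to a statement about circuit lower bounds.

## 2 PRELIMINARIES

A *concept* is a subset of a countable instance space, identified with its characteristic function. A *representation class* is a set of strings $r$, each denoting a concept $\mu(r)$. Each class has a complexity parameter $n\le |r|$, here the number of variables or states. A *teaching sequence* is a finite ordered list of labeled instances, with repetition allowed. It is *consistent* with a concept if all its labels are correct for that concept.

**Definition 1** [JT92] *A representation class is* polynomial-time teachable with trusted information *if there are deterministic algorithms $T$ and $L$, and a function $f$ with $|f(r)|=O(\log|r|)$, such that the following hold for every $r$.*

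1. *In time polynomial in $|r|$, $T(r)$ outputs $f(r)$ and a sequence $s$ consistent with $\mu(r)$.*
2. *$L(f(r),s)$ outputs a representation of $\mu(r)$.*
3. *For every sequence $s'$ consistent with $\mu(r)$, $L(f(r),s')$ runs in time polynomial in $n$ and $|s'|$, and outputs either a representation of $\mu(r)$ or nothing.*

We call the last condition *soundness*. Our lower bounds apply to the following weak form of learning.

**Definition 2** *A representation class is* predictable with membership queries *if there are a constant $a$ and a randomized algorithm $A$ such that the following holds for all large $N$. Let $|r|\le N$, and let $D$ be any distribution on instances of length at most $N$. Given $N$, algorithm $A$ draws labeled examples from $D$ and asks for the labels of any instances it chooses. It then receives a fresh instance from $D$ and, without further queries, guesses its label. It takes at most $N^a$ steps and is correct with probability at least $1/2+N^{-a}$.*

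*If $A$ asks no queries, the class is* predictable from examples.

**Fact 1** [Ang88] *Suppose a class is exactly identifiable in polynomial time with membership and equivalence queries, using hypotheses of any form that can be evaluated in polynomial time. Then it is predictable with membership queries.*

Some assumption is needed to rule out prediction. If $P=NP$, every class in this paper is predictable by finding a short consistent representation [BEHW87]. We take all cryptographic assumptions against polynomial-size circuits, and use the following two.

**Learning parity with noise (LPN)** [BFKL93]: Fix any constant $0<\eta<1/2$, and let $\mathbf s\in\mathbb Z_2^n$ be uniform. Then polynomially many independent pairs $(\mathbf a,\langle \mathbf a,\mathbf s\rangle+e)$, with $\mathbf a$ uniform and $\Pr[e=1]=\eta$, are indistinguishable from uniform pairs.

**Learning with errors (LWE)** [Reg09]: The same indistinguishability holds over $\mathbb Z_q$, for some polynomially bounded $q\ge4$ and some efficiently samplable integer error satisfying $|e|<q/8$ except with negligible probability.

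Each assumption implies that one-way functions exist. One-way functions in turn give *strongly unforgeable signatures* ([Rom90]; [Gol04, Section 6.5.2]). This means that a polynomial-size circuit, given the public key and a signing oracle, has negligible probability of producing a valid message/signature pair that the oracle did not return. We may take signing to be stateless and always valid, verification to be deterministic, and signatures to have a fixed polynomial length.

## 3 TWO TEACHABLE FAMILIES

No assumptions are used in this section.

### 3.1 MULTILINEAR EQUATIONS

A polynomial is *multilinear* if it has degree at most one in each variable.

**Definition 3** *A representation in the class* EQN *consists of $n$ in unary and a list $P_1,\dots,P_k$ of nonconstant multilinear polynomials in $x_1,\dots,x_n$. Each is written as a sum of monomials with integer coefficients in binary. The concept represented is*
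$$\{x\in\mathbb Q^n : P_1(x)=0\ \text{ or }\ \cdots\ \text{ or }\ P_k(x)=0\}.$$
*In the subclass* QUAD *every $P_j$ has degree at most two. In the subclass* SINGLE *we have $k=1$.*

The teacher will split the concept into irreducible components and exhibit enough points on each to force its presence in the target. The trusted number of components then excludes any others. We need two known tools, whose short proofs we include. For the first, compare [SV10].

**Lemma 2** *The irreducible factors over $\mathbb Q$ of a nonconstant multilinear polynomial $P$ are multilinear, use disjoint sets of variables, and have no more monomials than $P$. They can be found, up to scalars, in deterministic polynomial time.*

**Proof:** Degrees in each variable add under multiplication, which gives the first two claims. It follows that the monomials of $P$ are exactly the products of one monomial from each factor, which gives the third.

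Let $x_u$ and $x_v$ be distinct variables occurring in $P$, and let subscripts denote partial derivatives. Write $P=FH$, where $F$ is the irreducible factor containing $x_u$. If $x_v$ does not occur in $F$, then $PP_{uv}=FHF_uH_v=P_uP_v$. If it does, then
$$PP_{uv}-P_uP_v=H^2(FF_{uv}-F_uF_v).$$
This is nonzero, since otherwise $F$ would divide $F_u$ or $F_v$, both of which are nonzero and of smaller degree.

Expanding $PP_{uv}-P_uP_v$ therefore tells us whether two variables belong to the same factor. To obtain the factor on a set $U$ of variables, choose a monomial of $P$ and let $w$ be its part outside $U$. Collect the terms of $P$ whose part outside $U$ is $w$, and divide by $w$. □

Let $p_1,\dots,p_n$ be the first $n$ primes, and put $u_i=(p_1^i,\dots,p_n^i)$ for $i\ge0$. These are the evaluation points of [BT88].

**Lemma 3** *A nonzero real polynomial with at most $t$ monomials vanishes at fewer than $t$ of the points $u_i$.*

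**Proof:** Its value at $u_i$ has the form $\sum_m c_m\lambda_m^i$, where the $\lambda_m$ are distinct positive integers by unique factorization. As a function of a real variable $i$, such a sum has fewer than $t$ zeros. This follows by induction on $t$: divide by $\lambda_1^i$, differentiate, and apply Rolle's theorem. □

Fix positive integers $K$ and $\sigma$, and let $F$ be an irreducible multilinear polynomial with at most $\sigma$ monomials. Let $x_v$ be its first variable, and write
$$F=x_vA+B,$$
where $A\ne0$ and neither $A$ nor $B$ contains $x_v$.

Take the first $K\sigma^2$ indices $i$ with $A(u_i)\ne0$. For each, form a point $z_i$ by replacing coordinate $v$ of $u_i$ with $-B(u_i)/A(u_i)$. We call the resulting list the *witness list* of $F$. All its entries are zeros of $F$, and scaling $F$ does not change it. By Lemma 3 the indices used are below $K\sigma^2+\sigma$, so the list can be computed in time polynomial in $n$, $K$, $\sigma$ and the length of $F$.

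**Lemma 4** *Let $G$ be multilinear with at most $\sigma$ monomials. If $G$ vanishes on at least $\sigma^2$ entries of the witness list of $F$, then $F$ divides $G$.*

**Proof:** Write $G=x_vA'+B'$, where $A'$ and $B'$ do not contain $x_v$, and put
$$E=AG-A'F=AB'-A'B.$$
The second expression shows that $E$ has at most $\sigma^2$ monomials and does not contain $x_v$. The first shows that $E(u_i)=E(z_i)=0$ whenever $G(z_i)=0$. By Lemma 3, $E=0$, so $F$ divides $AG$. Since $F$ contains $x_v$ and the nonzero polynomial $A$ does not, $F$ does not divide $A$. Being irreducible, it divides $G$. □

**Theorem 5** *The classes* EQN, QUAD *and* SINGLE *are polynomial-time teachable with trusted information.*

**Proof:** The teacher factors $P_1,\dots,P_k$. Let $F_1,\dots,F_K$ be the irreducible factors that occur, with proportional factors listed once. The target is the union of their zero sets. Let $\sigma$ be the largest number of monomials in any $P_j$. The trusted information is $(n,K,\sigma)$, which takes $O(\log|r|)$ bits. If $K=0$ the target is empty and no examples are needed.

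Otherwise the teacher sends one block of examples for each $F_j$. The block begins with the $0/1$ indicator vectors of the monomials of $F_j$, correctly labeled and repeated as needed to give $\sigma$ examples. It ends with the witness list of $F_j$, labeled positive.

The learner checks that it has received $K$ blocks of this shape. For block $j$ it solves a homogeneous linear system to find a nonzero integer polynomial $G_j$ that uses only the indicated monomials and vanishes on the last $K\sigma^2$ instances. It then checks that:

- each $G_j$ is nonconstant and irreducible;
- the last $K\sigma^2$ instances of block $j$ are the witness list of $G_j$, all labeled positive;
- no two of the $G_j$ are proportional.

It outputs $(G_1,\dots,G_K)$ if every step succeeds, and nothing otherwise. Both algorithms run in polynomial time.

Suppose the sequence came from our teacher. By Lemma 4, $F_j$ divides $G_j$. The monomials of $G_j$ are among those of $F_j$, so $\deg G_j\le\deg F_j$ and the two are proportional. Hence all the checks succeed.

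For soundness, suppose the checks succeed on some sequence consistent with the target. Each of the $K\sigma^2$ entries in the witness list of $G_j$ is positive, and so is a zero of one of $F_1,\dots,F_K$. Some $F_i$ therefore vanishes on at least $\sigma^2$ entries. By Lemma 4, $G_j$ divides $F_i$, and since both are irreducible they are proportional. The $K$ polynomials $G_j$ are pairwise nonproportional, so they account for all the $F_i$. The output thus represents the target.

For a target in QUAD these factors have degree at most two. For a target in SINGLE the learner outputs their product, which is proportional to $P_1$. It can do so in polynomial time because every partial product has at most $\sigma$ monomials. □

Trusted information cannot be omitted for EQN or QUAD. Any finite sequence consistent with a target is also consistent with the larger concept obtained by adding a suitable hyperplane $x_1=c$.

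### 3.2 AUTOMATA WITH COSTS

**Definition 4** *A* cost automaton *is a complete deterministic automaton over $\{0,1\}$ with an integer start cost and an integer cost on each transition, all in binary. Let $\varphi(w)$ be the start cost plus the costs of the transitions taken on $w$. The concept represented is $\{(w,y)\in\{0,1\}^*\times\mathbb Z: y=\varphi(w)\}$.*

**Theorem 6** *Cost automata are polynomial-time teachable with trusted information.*

**Proof:** Define the *residual* of a string $u$ to be the function $\Delta_u(w)=\varphi(uw)-\varphi(u)$. It depends only on the state reached by $u$. The trusted information is the number $K$ of distinct residuals.

Two states have the same residual exactly when every input produces the same sequence of transition costs from both. The usual minimization algorithm for automata with outputs therefore finds $K$ in polynomial time. It also finds polynomially long strings $u_1,\dots,u_K$ with distinct residuals, and strings $e_1,\dots,e_{K^2}$ such that any two distinct residuals differ on some $e_j$. We allow repetitions among the $e_j$, and take $u_1$ and $e_1$ to be the empty string $\varepsilon$.

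The teacher sends, in a fixed order, the positive examples
$$(u_i\,b\,e_j,\ \varphi(u_i\,b\,e_j)),\qquad i\le K,\quad b\in\{\varepsilon,0,1\},\quad j\le K^2 .$$

The learner reads off the $u_i$ and $e_j$, and checks that the sequence has this form and is labeled positive throughout. For each string $u=u_ib$ it computes the *row* $(\Delta_u(e_j))_j$. It checks that $u_1,\dots,u_K$ have distinct rows, and that each $u_i0$ and $u_i1$ has one of those rows. If so, it outputs the automaton with states $u_1,\dots,u_K$, start state $u_1$ and start cost $\varphi(\varepsilon)$. On bit $b$, state $u_i$ moves at cost $\Delta_{u_i}(b)$ to the state whose row is that of $u_ib$.

The teacher's sequence passes these checks. Suppose any consistent sequence passes them. Then the $u_i$ have $K$ distinct residuals, which must be all the residuals of the target. Hence $u_ib$ has the same residual as the state with the matching row. Since $\Delta_{ub}(w)=\Delta_u(bw)-\Delta_u(b)$, the residual of $u$ determines that of $ub$. By induction on $|u|$, after reading $u$ the output automaton has paid $\varphi(u)$ and is in the state with residual $\Delta_u$. It therefore represents the target. □

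## 4 LEARNING THE SAME CLASSES WITH QUERIES

Both reductions in this section add a random linear form, which we call a *mask*, to the target.

**Fact 7** *Let $\alpha_0,\dots,\alpha_m$ be rationals with $(\alpha_1,\dots,\alpha_m)\neq 0$. Let $\rho_1,\dots,\rho_m$ be independent and uniform in $\{1,\dots,2^N\}$. Then $\Pr[\alpha_0+\sum_i\alpha_i\rho_i=0]\le2^{-N}$.*

**Proof:** Choose $i\geq 1$ with $\alpha_i\ne0$ and fix the other $\rho_j$. At most one value of $\rho_i$ satisfies the equation. □

### 4.1 AUTOMATA WITH COSTS

**Theorem 8** *If cost automata are predictable with membership queries, then so are deterministic branching programs.*

**Proof:** Let $B$ be a branching program on $\ell$ variables whose representation has length at most $N$. We view a string $w$ of length $N\ell$ as $N$ blocks of $\ell$ bits, and write $w_{ji}$ for bit $i$ of block $j$. A string is *legal* if it equals $z^N$ for some $z\in\{0,1\}^\ell$.

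As in [PW90], consider the automaton whose state holds the current position and a node of $B$. It follows an edge of $B$ whenever the position within the block is that of the variable tested at the node. It advances at least once per block until it reaches a sink, so on $z^N$ it ends at the sink labeled $B(z)$. After $N\ell$ symbols it ignores its input, remembering only whether there was any more. Put $\beta(w)=1$ if $|w|\ge N\ell$ and the node reached is the accepting sink, and $\beta(w)=0$ otherwise.

Choose $\rho_{ji}$ for $2\le j\le N$ and $i\le\ell$, and $\tau_t$ for $0\le t\le N\ell+1$ with $t\ne N\ell$, independently and uniformly from $\{1,\dots,2^N\}$. Set $\tau_{N\ell}=0$. Reading missing bits as $0$, define
$$\varphi(w)=\beta(w)+\sum_{j=2}^N\sum_{i=1}^{\ell}\rho_{ji}(w_{ji}-w_{1i})+\tau_{\min(|w|,\,N\ell+1)} .$$

The automaton above computes $\varphi$ with suitable costs. We charge $\beta$ on transition number $N\ell$, and the multiple of each bit when that bit is read. We charge $\tau_0$ at the start, and $\tau_t-\tau_{t-1}$ on transition $t$ for $1\le t\le N\ell+1$. This representation, and every instance $(z^N,1)$, has length at most some fixed polynomial $N'$ in $N$.

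On a legal string, $\varphi(z^N)=B(z)$. For a fixed illegal string $w$ and a fixed integer $y$, Fact 7 gives $\Pr[\varphi(w)=y]\le2^{-N}$.

To predict $B$, run the assumed predictor $A$ with parameter $N'$. Present each example or challenge $z$ as $(z^N,1)$, which has the same label. Answer a query $(z^N,y)$ by asking for $B(z)$ and comparing it with $y$. Answer every other query negatively.

This simulation does not depend on the mask. The probability that any of its answers is wrong for a randomly masked target is therefore at most $(N')^a2^{-N}$. Until a wrong answer occurs, the simulation coincides with a true run of $A$ on that target. A true run succeeds with probability at least $1/2+(N')^{-a}$ for every mask. So for large $N$ the simulation succeeds with probability at least $1/2+(N')^{-a}/2$. □

### 4.2 MULTILINEAR EQUATIONS

For a subclass $R$ of EQN, we write *$R$ on the cube* for the same representations with the instance space restricted to $\{-1,1\}^n$. We encode true as $-1$. We first show that queries at arbitrary rational points can be made useless.

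**Theorem 9** *Assume that one-way functions exist, and let $R$ be* QUAD *or* SINGLE. *If $R$ is predictable with membership queries, then $R$ on the cube is predictable from examples.*

**Proof:** Let the target on the cube be given by polynomials $H_1,\dots,H_k$ in $z_1,\dots,z_\ell$, of total length at most $N$. Let $D$ be the distribution of instances.

Generate keys for a strongly unforgeable signature scheme with security parameter $N$. Let $V$ be a polynomial-size circuit of NAND gates which, for this public key, checks an $\ell$-bit message $z$ against a signature. Introduce two variables $w,w'$ for each wire of $V$, using $z_1,\dots,z_\ell$ as the unprimed variables of the message wires. Let $g_1,\dots,g_m$ be the following polynomials:

- $w-w'$ and $ww'-1$, for each wire $w$;
- $2w+1+u+v-uv'$, for each gate with inputs $u,v$ and output $w$;
- $o+1$, for the output wire $o$.

All are multilinear and have degree at most two. Call a rational point *legal* if every $g_i$ vanishes there. The first group forces $w=w'\in\{-1,1\}$, the second forces each gate to be evaluated correctly, and the third forces acceptance. Legal points therefore correspond one-to-one to valid message/signature pairs.

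Choose a mask $\rho$ as in Fact 7 and put
$$P_j=H_j+\sum_{i=1}^m\rho_i\,g_i,\qquad j=1,\dots,k.$$
Each $P_j$ is multilinear and has degree at most $\max(2,\deg H_j)$. It is nonconstant because it contains the monomial $oo'$. Thus $(P_1,\dots,P_k)$ belongs to $R$. This representation, and every legal point, has length at most some fixed polynomial $N'$ in $N$.

At a legal point with message $z$ we have $P_j=H_j(z)$, so the point has the same label as $z$. By Fact 7, a fixed illegal point is positive with probability at most $k2^{-N}$.

The predictor on the cube generates the keys and runs the assumed predictor $A$ with parameter $N'$. It signs each example and the challenge, and passes the corresponding legal points to $A$. If $A$ queries one of the examples already supplied, it returns the known label. It answers every other query negatively.

An answer can be wrong for the target $(P_1,\dots,P_k)$ in only two ways.

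First, the query may be illegal and positive. The simulation is independent of $\rho$, so this happens during the run with probability at most $(N')^a\,k\,2^{-N}$.

Second, the query may be legal and different from all the examples supplied so far. It then contains a forgery. Suppose that for infinitely many $N$ some target and distribution made this happen with probability at least $(N')^{-a}/4$. By averaging, we could fix a list of labeled examples on the cube for which it happens with at least that probability. A polynomial-size circuit with this list built in could run the simulation using the public key and a signing oracle, and output the first such query. This contradicts unforgeability.

So for large $N$, and for every target and distribution, some answer is wrong with probability at most $(N')^{-a}/2$. Until that happens, the simulation coincides with a true run of $A$, whose instances are obtained by drawing $z$ from $D$ and signing it. A true run succeeds with probability at least $1/2+(N')^{-a}$ for every choice of keys and mask. Hence the simulation succeeds with probability at least $1/2+(N')^{-a}/2$. □

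It remains to place hard prediction problems on the cube.

**Lemma 10**

1. *If* QUAD *on the cube is predictable from examples, then so is DNF.*
2. *Under LWE,* QUAD *on the cube is not predictable from examples.*
3. *Under LPN,* SINGLE *on the cube is not predictable from examples.*

**Proof:** A conjunction of $t\ge1$ literals on distinct variables holds exactly when their $\pm1$ values sum to $-t$. A DNF is therefore a disjunction of linear equations on the cube. (The constant true is $z_1=1$ or $z_1=-1$.) This proves part 1.

For the other parts we follow [KV94, KS09] and let the concept decrypt a random bit $\beta$.

For LWE, take a sample $(\mathbf a,b)$ and add $\beta\lfloor q/2\rfloor$ to $b$ modulo $q$. Write the $n+1$ resulting residues in binary to obtain a point $z$ of the cube. The integer $\Lambda(z)=b-\langle\mathbf a,\mathbf s\rangle$, computed from the encoded numbers without reduction, is a nonconstant affine function of $z$. Its coefficients are multiples of $1/2$, and on the cube its absolute value is $O(nq^2)$.

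Let the target be the disjunction of the equations $2(\Lambda(z)-v)=0$, over all integers $v$ in this range whose distance from $q\mathbb Z$ is at least $q/4$. It belongs to QUAD and has length at most a fixed polynomial $N$ in $n$. It labels $z$ with $\beta$ whenever $|e|<q/8$, so the probability $\delta$ of a different label is negligible.

For LPN, let $t$ be an odd integer between $\log_2 n$ and $\log_2 n+2$. Take $t$ samples, add the same bit $\beta$ to the last coordinate of each, and encode all the bits as signs. For sample $j$, let $M_j$ be the product of its last variable and its variables in the support of $\mathbf s$. Then $M_j=(-1)^{\beta+e_j}$. Let $\mathrm{Maj}$ be the multilinear polynomial computing the majority of $t$ signs, and let the target be the equation
$$2^t\bigl(\mathrm{Maj}(M_1,\dots,M_t)+1\bigr)=0 .$$

The $M_j$ use disjoint variables, so this equation is multilinear. It has $O(n)$ monomials, integer coefficients, and length at most $N=n^3$ for large $n$. The label differs from $\beta$ only if more than half of the $e_j$ equal $1$. For $\eta<1/4$ this has probability
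$$\delta\le 2^t\eta^{t/2}\le n^{-\frac12\log_2(1/(4\eta))}.$$

Now suppose that a predictor with exponent $a$ exists. In both cases we can arrange that $\delta\le N^{-3a}$ for large $n$. For LPN we do so by choosing a small enough constant $\eta$.

Given samples, form examples and a challenge as above, using independent random bits $\beta$ as their labels. Test whether the predictor guesses the last bit. With genuine samples it does so with probability at least $1/2+N^{-a}-(N^a+1)N^{-3a}$. With uniform samples the last bit is independent of everything the predictor sees, and the probability is $1/2$. This contradicts the assumption. □

We can now state the separation.

**Theorem 11** *Each class below is polynomial-time teachable with trusted information. Under the accompanying assumption it is not predictable with membership queries. It is then not exactly identifiable in polynomial time, even with computationally unbounded oracles and arbitrary polynomial-time evaluable hypotheses.*

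1. QUAD, *assuming LWE. It also suffices that one-way functions exist and DNF is not predictable from examples.*
2. SINGLE, *assuming LPN.*
3. *Cost automata, assuming that some pseudorandom function family has polynomial-size branching programs.*

**Proof:** Teachability is given by Theorems 5 and 6. Theorem 9 and Lemma 10 rule out prediction in cases 1 and 2.

In case 3, Theorem 8 would give a predictor for the pseudorandom functions under the uniform distribution. On a truly random function such a predictor has negligible advantage, since the challenge is almost surely a new point. It would therefore distinguish the two.

Fact 1 gives the claim about identification. □

Naor and Reingold [NR04] construct pseudorandom functions in $TC^0$, and hence with polynomial-size branching programs. They need either the hardness of factoring Blum integers or the decisional Diffie–Hellman assumption, so either one suffices for case 3. For evidence that DNF is not predictable from examples, see [DS16].

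#### 4.2.1 Equations of Degree One

Concepts in EQN have measure zero, but this alone does not make them hard. A familiar merging argument handles the linear case.

**Fact 12** *Given $k$, unions of at most $k$ hyperplanes in $\mathbb Q^n$ are exactly identifiable with membership and equivalence queries, using unions of affine subspaces as hypotheses. The time is polynomial in $k$, $n$ and the length of the longest counterexample.*

**Proof:** To test whether the affine hull of $y_0,\dots,y_t$, with $t\le n$, lies in the target, query the points $y_0+\sum_{i=1}^t\theta^i(y_i-y_0)$ for $\theta=0,\dots,kn$. A hyperplane not containing the hull accounts for at most $n$ values of $\theta$. So all answers are positive exactly when one of the target's hyperplanes contains the hull.

Keep a list of subspaces contained in the target, initially empty, and propose their union. Every counterexample $x$ is positive. If the hull of $x$ and some member passes the test, replace that member by this hull. Otherwise append $\{x\}$.

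No two members ever lie in the same target hyperplane, since the first point of the later one could have been merged with the earlier one. There are thus at most $k$ members. Each absorbs at most $n$ counterexamples. □

## 5 TEACHING ARBITRARY CIRCUITS

Since teaching can overcome cryptographic hardness, one may hope to teach every circuit, at least approximately.

**Definition 5** *Circuits are* approximately teachable with trusted information *if Definition 1 holds for Boolean circuits with the following changes. The algorithms $T$ and $L$ and the function $f$ also receive an integer $m$ in unary, and $|f(r,m)|=O(\log(|r|+m))$. Time bounds may depend polynomially on $m$. An output counts as correct if it differs from the target on at most a $1/m$ fraction of the inputs.*

*For an* unbounded teacher *we drop the time bound on $T$, but still require its sequence to have polynomial length.*

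We say that *hard truth tables are certifiable* if there are a constant $\delta>0$, a set $\Pi\in NP$ and advice strings $a_\ell$ of length $O(\ell)$ with the following property. For all large $\ell$, the set of $h\in\{0,1\}^{2^\ell}$ with $(h,a_\ell)\in\Pi$ is nonempty, and contains only truth tables of functions requiring more than $2^{\delta\ell}$ gates. The advice is logarithmic in the length of $h$. Properties of this kind are studied in [Wil16].

We use the generator of Impagliazzo and Wigderson [IW97] in the following form. For each $\delta>0$ there are a constant $c$ and a polynomial-time algorithm that, for large $\ell$, turns any table this hard into a list of strings of length $M=\lfloor2^{\ell/c}\rfloor$. Every circuit of size at most $M$ that accepts more than a $1/M$ fraction of the $M$-bit strings accepts some string on the list.

**Theorem 13** *Circuits are approximately teachable with trusted information by an unbounded teacher if and only if hard truth tables are certifiable.*

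**Proof:** Suppose hard truth tables are certifiable. Given $r$ and $m$, fix by a standard rule a large enough $\ell=O(\log(|r|+m))$. We need $M$ to be at least $m$ and $|r|$, and at least the size of the exclusive-or of any two circuits of length at most $|r|$. The trusted information is $(|r|,a_\ell)$.

Using the two instances $0^n$ and $1^n$ as letters, correctly labeled, the teacher spells out $r$, a table $h$, and a witness that $(h,a_\ell)\in\Pi$. It then gives examples at the $n$-bit prefixes of the strings generated from $h$.

The learner decodes a circuit $\hat r$, a table and a witness. It checks that $|\hat r|\le|r|$ and that the witness is valid. It also checks that the remaining examples are at the prescribed points and agree with $\hat r$. If so, it outputs $\hat r$.

The honest sequence passes. Whenever a consistent sequence passes, its table is hard, and the exclusive-or of $\hat r$ and $r$ rejects the entire list. The two circuits therefore differ on at most a $1/m$ fraction of the inputs.

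Conversely, suppose a teacher and learner exist, and fix $m=4$. We cut $L$ off at its polynomial time bound on all inputs. There is a constant $c'$ such that, for large $\ell$ and $S\ge\ell$, any circuit with $\ell$ inputs and at most $S$ gates is taught with at most $c'\log_2 S$ trusted bits and $S^{c'}$ examples. Put $\delta=1/(4c')$ and $S=2^{\delta\ell}$.

Call a pair $(b,s)$ a *lesson* if $|b|\le\ell/4$, the sequence $s$ has at most $2^{\ell/4}$ examples from $\{0,1\}^\ell$, and $L(b,s)$ outputs a circuit on $\ell$ inputs. A *course* is a set of lessons with distinct strings $b$ in which no instance receives both labels. A course has at most $2^{\ell/4+1}$ lessons and labels at most $2^{\ell/2+1}$ instances.

Let the advice $a_\ell$ be the largest number of lessons in any course. Put $(h,a_\ell)$ in $\Pi$ if there is a course of $a_\ell$ lessons such that:

- all its examples are consistent with $h$;
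- each of its output circuits differs from $h$ on more than a quarter of the inputs.

Such a course can be guessed and checked in time polynomial in $2^\ell$, so $\Pi\in NP$.

To see that some $h$ qualifies, take a largest course and label the remaining instances at random. By the Chernoff bound, each output circuit is within distance $1/4$ of the result with probability $2^{-\Omega(2^\ell)}$. A union bound over the lessons gives a suitable $h$.

Finally, suppose that a qualifying $h$ had a circuit with at most $S$ gates. Let $(b,s)$ be the honest lesson for that circuit. If $b$ occurs in the course certifying $h$, then the course's lesson with this $b$ violates soundness. If $b$ does not occur, then adding $(b,s)$ produces a larger course, because all the examples are consistent with $h$. Both are impossible. □

**Corollary 14**

1. *Suppose some language in $E$ requires circuits of size $2^{\Omega(\ell)}$ at all large lengths $\ell$. Then circuits are approximately teachable with trusted information by a polynomial-time teacher.*
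2. *Suppose an unbounded teacher can teach circuits with trusted information and polynomially long sequences, either exactly or approximately. Then some language in $E^{NP}$ requires circuits of size $2^{\Omega(\ell)}$ at all large lengths $\ell$.*

**Proof:** For part 1, use the first half of the proof above. Teacher and learner can each compute the hard table, so no witness or advice is needed.

For part 2, exact teaching is a special case of approximate teaching, so the second half of the proof applies. With an $NP$ oracle, in time $2^{O(\ell)}$, one can find $a_\ell$ and then the lexicographically first qualifying table. These tables define the language. □

Efficient learning algorithms were already known to imply circuit lower bounds [FK09, KKO13]. Part 2 obtains a lower bound from a learner that succeeds only with the help of an unbounded teacher. Using a maximum count as logarithmic advice is a standard device; see, for example, [Aar06].

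## 6 DISCUSSION

The separations come from a difference in who can find positive examples. A teacher that knows an equation can solve it at points suited to interpolation. A query learner must propose a complete solution and hears only yes or no. On a union of hyperplanes it can combine old solutions to make new ones, as in Fact 12. Already in degree two, finding a new solution can require either guessing a mask or forging a signature. The same distinction applies to cost automata, which become learnable if a query returns the value $\varphi(w)$ [BBB+00].

It may seem odd that a teachable class can be as hard to predict as DNF, which is not teachable unless $NP\subset P/\mathrm{poly}$. In our reduction the DNF appears only as the restriction of the concept to the legal points. The teacher is free to work away from those points, and never has to decide whether two formulas agree on them.

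## 7 CONCLUSIONS AND FURTHER RESEARCH

Under standard cryptographic assumptions, a teacher with logarithmic trusted information can convey ordinary geometric and automata-theoretic concepts that no efficient query learner can even weakly predict. Table 1 collects the results. Its last row combines Corollary 14 with the pseudorandom functions of [GGM86].

Table 1: Polynomial-Time Teaching vs. Prediction with Membership Queries

| Class | Teachable with trusted information | Not predictable, assuming |
|---|---|---|
| Unions of multilinear quadrics | exactly, unconditionally | LWE |
| One sparse multilinear equation | exactly, unconditionally | LPN |
| Cost automata | exactly, unconditionally | hardness of factoring Blum integers, or decisional Diffie–Hellman |
| Circuits | approximately, if $E$ requires exponential-size circuits | one-way functions |

Our exact separations use instances containing large numbers. We have not found one among Boolean formula classes closed under fixing variables, and we do not know whether one-way functions alone suffice for a natural class. We also do not know an exact characterization, like Theorem 13, for polynomial-time teachers.
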